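\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\G}{\mathcal G}
\newcommand{\GL}{\operatorname{GL}}
\newcommand{\PSL}{\operatorname{PSL}}
\newcommand{\lcm}{\operatorname{lcm}}
\newcommand{\Cyc}{\mathrm{Cyc}}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\Sym}{\mathrm{Sym}}

\title{The coarsest admissible grids for the\\ symmetric fast Fourier transform}
\author{Claude}
\date{Autonomous unpublished manuscript}

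\begin{document}
\maketitle

\begin{abstract}
A symmetric fast Fourier transform (SFFT) runs on a sampling grid that is invariant under a crystallographic group. We ask how fine such a grid can be forced to be in dimension $n$. Let $N(\G)$ be the least $N$ for which the group $\G$, written in a primitive basis, preserves a shifted $N\times\dots\times N$ grid. The classical bound on $N(\G)$ is the order of the point group, which can be $2^n n!$. Using the classification of finite simple groups, we prove that the largest value of $N(\G)$ in dimension $n$ is $\exp\bigl((1+o(1))\sqrt{n\log n}\bigr)$. Without the classification, we prove that every prime power dividing $N(\G)$ is at most $2n^2$, and that the least size serving all groups of dimension $n$ is $\lcm(1,\dots,n)\,e^{O(\sqrt n)}$. The main tool is a $p$-adic trace-norm inequality. It implies that the average of any finite group of integer $n\times n$ matrices has denominator dividing $\lcm(1,\dots,n)$.
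\end{abstract}

\section{Introduction}

When periodic data have crystallographic symmetry, much of the work in a standard fast Fourier transform is repeated. Algorithms that avoid this repetition go back to Ten Eyck \cite{TenEyck}. Bricogne \cite{Bricogne} described them in terms of group actions, and Kudlicki, Rowicka and Otwinowski \cite{KRO} covered all three-dimensional space groups. Recently, Hou, Jiang and Tang \cite{HJT} formulated a symmetric fast Fourier transform (SFFT) for crystallographic groups of any dimension.

These methods start from an \emph{admissible grid}, one that the group maps to itself. Not every size is available. A fourfold screw axis, for instance, forces the number of samples along the axis to be a multiple of four. Hou, Jiang and Tang show that admissible grids exist by clearing the denominators of the translation parts, which gives no estimate of the size. In three dimensions one can consult the tables \cite{ITA}. In general, the only estimate we know is the classical one: in a primitive basis, the least admissible size $N(\G)$ divides the order of the point group $P$ \cite{Zassenhaus,Charlap}. This order can be $2^nn!$. The least common multiple of all such orders is Minkowski's number, which is $\exp((1+o(1))\,n\log n)$ \cite{Serre}.

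This raises the question of \emph{how fine a grid the symmetry can really force in dimension $n$}. A single screw motion forces the size to be a multiple of its rotation order, which can be as large as $\exp((1+o(1))\sqrt{n\log n})$. Several operations together can force much more than any one of them. Indeed, every finite group $P$ is the point group of some $\G$ with $N(\G)=|P|$ (Section~\ref{sec:examples}). The problem is to decide how many dimensions such interactions require.

We show that, on the logarithmic scale, a single screw motion is asymptotically the worst case. All groups are written in a primitive basis, and the shift of the grid may be chosen freely. The results are the following.
\begin{itemize}
\item \textbf{The worst-case grid size.} The maximum of $N(\G)$ over all $n$-dimensional crystallographic groups is $\exp((1+o(1))\sqrt{n\log n})$. Moreover, up to a factor $\exp(o(\sqrt{n\log n}))$, each $N(\G)$ divides the order of one element of the point group (Theorem~\ref{thm:main}). The proof uses the classification of finite simple groups.

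\item \textbf{A crystallographic restriction for fractional translations.} Every prime power dividing $N(\G)$ is at most $2n^2$. A prime $p$ with $p(p-1)>n$ divides $N(\G)$ at most once, and does not divide it if $p>n$ (Theorem~\ref{thm:local}). The least size that serves every group of dimension $n$ is therefore $\lcm(1,\dots,n)\,e^{O(\sqrt n)}=e^{(1+o(1))n}$ (Corollary~\ref{cor:univ}).

\item \textbf{Denominators of group averages.} For every finite group $K\le\GL(n,\Z)$, the denominator of $|K|^{-1}\sum_{\bm R\in K}\bm R$ divides $\lcm(1,\dots,n)$, and no smaller number has this property (Corollary~\ref{cor:average}). This is the tool behind the two results above. It also controls the admissible shifts (Corollary~\ref{cor:shift}).
\end{itemize}

In cohomological terms, we bound the exponent of $H^2(P,\Z^n)$ by the dimension alone. The closest earlier bounds that we know concern other invariants. Adem, Dekimpe, Petrosyan and Putrycz \cite{ADPP} bound the number of generators of a crystallographic group whose point group is a $p$-group. Lebedeva \cite{Lebedeva} shows that a compact flat $n$-orbifold has at most $2^n$ extremal points, which bounds $|H^1(P,\Z^n)|$ when $P$ fixes no nonzero vector. Our reduction to simple normal factors in Lemma~\ref{lem:essential} follows an idea of Hiss and Szczepa\'nski \cite{HS}, who used it for torsion-free crystallographic groups.

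Section~\ref{sec:grids} describes admissible grids by cohomology and gives the lower bounds. Section~\ref{sec:average} proves the averaging inequality. Section~\ref{sec:local} treats one prime at a time, and Section~\ref{sec:global} limits the sets of large primes that can occur together. Examples and an application to flat manifolds appear in Section~\ref{sec:examples}, and open questions in Section~\ref{sec:conclusion}.

\section*{Notations and conventions}

We follow the notation of \cite{HJT} where possible. Throughout, $n\ge2$, the letter $p$ denotes a prime, and logarithms are natural. Standard facts on group cohomology and finite groups can be found in \cite{Brown} and \cite{Isaacs}.

\begin{center}
\begin{tabular}{ll}
\toprule
\textbf{Symbol} & \textbf{Description}\\
\midrule
$g=(\bm R_g,\bm t_g)$ & The affine map $\bm x\mapsto\bm R_g\bm x+\bm t_g$\\
$\G$, $P$ & An $n$-dimensional crystallographic group and its point group\\
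$\T^n$ & The torus $\R^n/\Z^n$\\
$\Z_p$, $\Q_p$ & The $p$-adic integers and $p$-adic numbers\\
$V^K$ & The elements of $V$ fixed by the group $K$\\
$\bm E_K$ & The averaging operator $|K|^{-1}\sum_{\bm R\in K}\bm R$\\
$\Cyc_m$, $\Alt_m$, $\Sym_m$ & Cyclic, alternating and symmetric groups\\
$\varphi(m)$ & Euler's function\\
$\mathsf L(n)$ & $\lcm(1,\dots,n)$\\
$\ell(n)$ & The largest order of an element of $\Sym_n$\\
\bottomrule
\end{tabular}
\end{center}

The prime number theorem and Landau's theorem \cite{Landau} give
\begin{equation}\label{eq:landau}
\log\mathsf L(n)\sim n,\qquad \log\ell(n)\sim\sqrt{n\log n}.
\end{equation}

\section{Admissible grids and their cohomological description}\label{sec:grids}

\subsection{Grid sizes and shifts}

We write every crystallographic group $\G$ in a primitive basis. Its pure translations are then exactly $\Z^n$, and its point group $P=\{\bm R_g:g\in\G\}$ is a finite subgroup of $\GL(n,\Z)$. The origin is chosen so that all $\bm t_g$ are rational.

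\begin{definition}
Let $\bm A=\operatorname{diag}(N_1,\dots,N_n)$ with positive integers $N_j$, and let $\bm s\in\R^n$. Following \cite{HJT}, the pair $(\bm A,\bm s)$ is \emph{admissible} if $\G$ preserves the grid $\bm A^{-1}(\Z^n+\bm s)$. The \emph{minimal grid size} $N(\G)$ is the least $N$ such that $(N\bm I_n,\bm s)$ is admissible for some $\bm s$. We write $N_{\max}(n)$ and $N_{\mathrm{univ}}(n)$ for the maximum and the least common multiple of $N(\G)$ over all groups of dimension $n$.
\end{definition}

Since each $\bm R_g$ preserves $\Z^n$, the pair $(N\bm I_n,\bm s)$ is admissible exactly when
\begin{equation}\label{eq:criterion}
(\bm R_g-\bm I_n)\bm s+N\bm t_g\in\Z^n\qquad\text{for all }g\in\G.
\end{equation}
This is the criterion of \cite{HJT}. The map $\bm R_g\mapsto\bm t_g+\Z^n$ is a $1$-cocycle on $P$. We denote its class by
\[
c(\G)\in H^1(P,\T^n)\cong H^2(P,\Z^n).
\]
The class does not depend on the origin.

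\begin{proposition}\label{prop:order}
For a positive integer $N$, the following conditions are equivalent.
\begin{enumerate}
\item $(N\bm I_n,\bm s)$ is admissible for some $\bm s$.
\item Some $\bm x\in\R^n$ satisfies $g\bm x-\bm x\in N^{-1}\Z^n$ for all $g\in\G$.
\item $N\,c(\G)=0$.
\end{enumerate}
Hence $N(\G)$ is the order of $c(\G)$, and the admissible sizes are its multiples.
\end{proposition}

\begin{proof}
With $\bm s=N\bm x$, condition \eqref{eq:criterion} becomes condition 2. It also says that $N$ times the cocycle is the coboundary of $-\bm s$.
\end{proof}

\begin{remark}
Unequal sizes do not avoid these divisibility constraints. If $(\bm A,\bm s)$ is admissible, then $\bm x=\bm A^{-1}\bm s$ satisfies condition 2 with $N=\lcm(N_1,\dots,N_n)$, so $N(\G)$ divides this number. In a conventional basis whose group of centring translations has exponent $e$, condition 2 shows that the size $eN(\G)$ is admissible.
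\end{remark}

By \eqref{eq:criterion}, the differences between admissible shifts for a fixed admissible size are exactly the vectors $\bm u$ with
\begin{equation}\label{eq:fixed}
\bm u-\bm R\bm u\in\Z^n\qquad\text{for all }\bm R\in P.
\end{equation}
Vectors in $\Z^n+(\R^n)^P$ are trivial solutions, and the solutions modulo these form the group $H^1(P,\Z^n)$. We call its exponent the \emph{shift denominator} $S(\G)$. The numbers $S_{\max}(n)$ and $S_{\mathrm{univ}}(n)$ are defined as above.

\subsection{Lower bounds}

\begin{proposition}\label{prop:lower}
\leavevmode
\begin{enumerate}
\item If $\GL(n-1,\Z)$ has an element of finite order $m$, then $N(\G)=m$ for some torsion-free $\G$ of dimension $n$. In particular, $N_{\max}(n)\ge\ell(n-1)$, and every $m$ with $\varphi(m)<n$ divides $N_{\mathrm{univ}}(n)$.
\item If $\sum_i(m_i-1)\le n$, then $\lcm_i(m_i)$ divides $S(\G)$ for some $\G$ of dimension $n$. In particular, $S_{\max}(n)\ge\ell(n)$, and $\mathsf L(n+1)$ divides $S_{\mathrm{univ}}(n)$.
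\end{enumerate}
\end{proposition}

\begin{proof}
1. Let $\bm B$ have order $m$, and let $\G$ be generated by $\Z^n$ and the screw motion $(\bm B\oplus1,\bm e_n/m)$. Its pure translations are $\Z^n$. Every other element adds a noninteger to the last coordinate, so $\G$ is torsion-free. The last coordinate of \eqref{eq:criterion} forces $m\mid N$, and $(m\bm I_n,\bm0)$ is admissible. For the two special cases, take for $\bm B$ a permutation matrix, or the direct sum of an identity matrix and the companion matrix of the $m$-th cyclotomic polynomial.

2. Let $\Cyc_m$ permute the coordinates of $A_{m-1}=\{\bm x\in\Z^m:\sum x_j=0\}$ cyclically. It fixes no nonzero vector. The vector $\bm e_1-\frac1m(1,\dots,1)^{\mathsf T}$ is fixed modulo $A_{m-1}$ and has order $m$ modulo $A_{m-1}$. Now let $P=\prod_i\Cyc_{m_i}$ act on the direct sum of the lattices $A_{m_i-1}$ and a trivial lattice of the remaining rank, and put $\G=\Z^n\rtimes P$.
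\end{proof}

\section{Denominators of averaging operators}\label{sec:average}

In an invariant Euclidean norm, averaging over a finite group is a contraction. In the $p$-adic norm it is not, because one divides by the order of the group. We show that it does contract a $p$-adic analogue of the trace norm, provided that it is applied to an invariant module.

\subsection{A $p$-adic trace norm}

Let $L$ be a free $\Z_p$-module of finite rank, and put $V=L\otimes\Q_p$. In this section, a \emph{module} is a finitely generated $\Z_p$-submodule of $V$. If $M$ is a module of rank $r$, the Smith normal form gives vectors $\bm b_1,\dots,\bm b_r$, forming part of a basis of $L$, and integers $k_1\ge\dots\ge k_r$ such that
\[
M=\bigoplus_{i=1}^r p^{-k_i}\Z_p\bm b_i .
\]

\begin{definition}
The \emph{singular values} of $M$ are $\sigma_i(M)=p^{k_i}$. Its \emph{trace norm} is $\Phi(M)=\sum_{i=1}^r\sigma_i(M)$.
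\end{definition}

Thus $\Phi(L)=\dim V$ and $\Phi(pM)=\Phi(M)/p$. Also, $M\subseteq p^{-k}L$ exactly when all singular values are at most $p^k$.

\begin{lemma}\label{lem:drop}
Suppose that $pM\subseteq M'\subseteq M$ and $\dim_{\mathbb F_p}M/M'=c$. Then
\[
\Phi(M)-\Phi(M')\le(1-1/p)\bigl(\sigma_1(M)+\dots+\sigma_c(M)\bigr).
\]
\end{lemma}

\begin{proof}
The number of indices $i$ with $k_i\ge k$ is the dimension of the image of $M\cap p^{-k}L$ in $p^{-k}L/p^{1-k}L$. Hence singular values are monotone under inclusion, and
\[
\sigma_i(M)/p\le\sigma_i(M')\le\sigma_i(M).
\]
The product of the singular values of $M$ is its volume relative to $L\cap\Q_pM$. The products for $M$ and $M'$ therefore have ratio $[M:M']=p^c$. It follows that exactly $c$ singular values are divided by $p$ and the others are unchanged.
\end{proof}

\subsection{The averaging inequality}

\begin{theorem}\label{thm:contraction}
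Let a finite $p$-group $K$ act linearly on $L$. Then every $K$-invariant module $M$ satisfies
\[
\Phi(\bm E_KM)\le\Phi(M).
\]
\end{theorem}

\begin{proof}
Put $\Delta(M)=\Phi(M)-\Phi(\bm E_KM)$. In the first two steps, $K=\langle z\rangle$ has order $p$.

\medskip\noindent\emph{Step 1: removing the top layer.}
Suppose that $M\subseteq L$, and put $M'=M\cap pL$. We claim that
\begin{equation}\label{eq:descent}
\Delta(M)\ge\Delta(M').
\end{equation}
Let $\overline M=M/M'\subseteq L/pL$ have dimension $d$. Passing from $M$ to $M'$ replaces the $d$ singular values equal to $1$ by $1/p$ and keeps the others. Hence
\begin{equation}\label{eq:top}
\Phi(M)-\Phi(M')=(1-1/p)\,d.
\end{equation}
Put $\nu=1+z+\dots+z^{p-1}=p\bm E_K$. On $\overline M$ we have $(z-1)^p=0$ and $\nu=(z-1)^{p-1}$. Suppose that $z$ has $c$ Jordan blocks on $\overline M$, of which $f$ have size $p$. Then
\[
d\ge pf+(c-f),\qquad \dim\nu\overline M=f,\qquad \dim\overline M/(z-1)\overline M=c.
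\]
The module $\nu M$ lies in $L$, and its image in $L/pL$ is $\nu\overline M$. Consequently $\bm E_KM=p^{-1}\nu M$ has $f$ singular values equal to $p$, and its other singular values are at most $1$. Since $\bm E_K(z-1)=0$, the space $\bm E_KM/\bm E_KM'$ is a quotient of $\overline M/(z-1)\overline M$, so its dimension is at most $c$. Lemma~\ref{lem:drop} gives
\[
\Phi(\bm E_KM)-\Phi(\bm E_KM')\le(1-1/p)\bigl(pf+(c-f)\bigr)\le(1-1/p)\,d.
\]
Together with \eqref{eq:top}, this proves \eqref{eq:descent}.

\medskip\noindent\emph{Step 2: descent.}
For any invariant $M$ and $j\in\Z$, put $M_j=M\cap p^jL$. Applying \eqref{eq:descent} to $p^{-j}M_j$ gives $\Delta(M_j)\ge\Delta(M_{j+1})$. We have $M_j=M$ for sufficiently negative $j$. On the other hand, $|\Delta(M_j)|\le p^{1-j}\dim V$, which tends to $0$ as $j\to\infty$. Hence $\Delta(M)\ge0$.

\medskip\noindent\emph{Step 3: induction on $|K|$.}
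Let $K$ be nontrivial, and let $Z$ be a central subgroup of order $p$. The group $K/Z$ acts on $L^Z$ and preserves $\bm E_ZM$. Since $L^Z$ is a direct summand of the $\Z_p$-module $L$, a module in $V^Z$ has the same singular values relative to $L^Z$ as relative to $L$. By induction and Step 2,
\[
\Phi(\bm E_KM)=\Phi(\bm E_{K/Z}\bm E_ZM)\le\Phi(\bm E_ZM)\le\Phi(M).\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:average}
For every finite group $K\le\GL(n,\Z)$, the matrix $\mathsf L(n)\bm E_K$ is integral. No smaller positive integer works for all $K$. If $K$ is a $p$-group and $p^a\le n<p^{a+1}$, then $p^a\bm E_K$ is integral.
\end{corollary}

\begin{proof}
Let $K$ be a $p$-group, and take $M=L=\Z_p^n$ in Theorem~\ref{thm:contraction}. Every singular value of $\bm E_KL$ is a power of $p$ that is at most $n$. Hence $p^a\bm E_KL\subseteq L$. The denominators of $\bm E_K$ are powers of $p$, so $p^a\bm E_K$ is integral.

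For general $K$, let $K_p$ be a Sylow $p$-subgroup. Then $\bm E_K=[K:K_p]^{-1}\sum\bm R\,\bm E_{K_p}$, where $\bm R$ runs over left coset representatives. The power of $p$ in the denominator of $\bm E_K$ is therefore at most $n$, for every $p$.

Finally, for each $m\le n$, the average of the group generated by the permutation matrix of an $m$-cycle has an entry $1/m$.
\end{proof}

\begin{corollary}\label{cor:shift}
We have $S_{\mathrm{univ}}(n)=\mathsf L(n+1)$.
\end{corollary}

\begin{proof}
Let $\bm u$ satisfy \eqref{eq:fixed}. The matrices
\[
\begin{pmatrix}\bm R&\bm u-\bm R\bm u\\ \bm0&1\end{pmatrix},\qquad\bm R\in P,
\]
form a finite subgroup of $\GL(n+1,\Z)$. The upper right block of its average is $\bm u-\bm E_P\bm u$. By Corollary~\ref{cor:average}, $\mathsf L(n+1)\bm u\in\Z^n+(\R^n)^P$. Proposition~\ref{prop:lower} gives the opposite divisibility.
\end{proof}

\section{Prime-power factors of the minimal grid size}\label{sec:local}

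Fix a prime $p$. Let $a$ and $b$ be the largest integers with
\[
p^a\le n,\qquad\varphi(p^b)\le n.
\]
Then $p^b\le2n$.

\begin{theorem}\label{thm:local}
Let $\G$ be an $n$-dimensional crystallographic group in a primitive basis, and let $p^k$ divide $N(\G)$.
\begin{enumerate}
\item We have $k\le a+b$. In particular, $p^k\le2n^2$.
\item If $n<p(p-1)$, then $k\le1$. If $n<p$, then $k=0$.
\end{enumerate}
\end{theorem}

We need one classical fact about rational $p$-groups.

\begin{lemma}\label{lem:sylow}
Let $K\le\GL(n,\Q)$ be a nontrivial finite $p$-group. Then $p\le n+1$, the exponent of $K$ divides $p^b$, and the exponent of $[K,K]$ divides $p^{b-1}$. If $n<p(p-1)$, then $K$ is elementary abelian of rank at most $n/(p-1)$.
\end{lemma}

\begin{proof}
By Minkowski's theorem and its conjugacy supplement \cite[Theorems 1 and $1'$]{Serre}, $K$ embeds in $\Cyc_p\wr\Sym_r$, where $r=\lfloor n/(p-1)\rfloor<p^b$. A Sylow $p$-subgroup of this group is a direct product of iterated wreath products $\Cyc_p\wr\dots\wr\Cyc_p$, each with at most $b$ factors. A wreath product with $j$ factors has exponent $p^j$. Its commutator subgroup lies in the base group, which has exponent $p^{j-1}$. If $r<p$, the Sylow subgroup is $\Cyc_p^{\,r}$.
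\end{proof}

Restriction to a Sylow $p$-subgroup is injective on the $p$-primary part of $H^2(P,\Z^n)$. By Proposition~\ref{prop:order}, we may therefore assume in the proof of Theorem~\ref{thm:local} that $P$ is a nontrivial $p$-group.

Both cases use the following computation. Let $h:\bm x\mapsto\bm Z\bm x$ and $g:\bm x\mapsto\bm R\bm x+\bm u$ be invertible affine maps of a vector space, with
\[
\bm R\bm Z=\bm Z\bm R,\qquad\bm I+\bm Z+\dots+\bm Z^{p-1}=\bm0.
\]
Define $\psi\in\Z[X]$ by $p=\psi(X)(1-X)+(1+X+\dots+X^{p-1})$. Then
\begin{equation}\label{eq:commutator}
ghg^{-1}h^{-1}\text{ is the translation by }(\bm I-\bm Z)\bm u,
\qquad p\,\bm u=\psi(\bm Z)(\bm I-\bm Z)\bm u.
\end{equation}
The same polynomial identity shows that $\bm I-\bm Z$ is invertible.

\subsection{Case I: an arbitrary prime}

\begin{proof}[Proof of Theorem~\ref{thm:local}(1)]
\emph{Step 1: splitting the space.}
Choose a chief series $1=K_0<K_1<\dots<K_m=P$. Each $K_{j+1}/K_j$ is a central subgroup of order $p$ in $P/K_j$. Put
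\[
\bm F_j=\bm E_{K_j}-\bm E_{K_{j+1}}\quad(0\le j<m),\qquad\bm F_m=\bm E_P.
\]
These matrices commute with $P$, and their sum is $\bm I_n$. Let $V_j=\bm F_j\Q^n$ and $L_j=\bm F_j\Z^n$. Both are $P$-invariant. By Corollary~\ref{cor:average},
\begin{equation}\label{eq:glue}
p^aL_j\subseteq\Z^n\qquad\text{for all }j.
\end{equation}
The same factor $p^a$ serves for every $j$, so nothing is lost as the series gets longer.

The group $\G$ acts on $V_j$ by $g*\bm x=\bm R_g\bm x+\bm F_j\bm t_g$. Pure translations act by vectors of $L_j$, and every $g$ with $\bm R_g\in K_j$ acts as a translation. If in addition $\bm R_g^{\,r}=\bm I_n$, then $g^r$ is a pure translation. In that case the translation vector of $g$ on $V_j$ lies in $r^{-1}L_j$.

\medskip\noindent\emph{Step 2: choosing an origin in each part.}
We find points $\bm x_j\in V_j$ such that
\begin{equation}\label{eq:origin}
g*\bm x_j-\bm x_j\in p^{-b}L_j\qquad\text{for all }g\in\G.
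\end{equation}
For $j=m$, the point $\bm x_m=\bm0$ works by Step 1 and Lemma~\ref{lem:sylow}.

For $j<m$, choose $h\in\G$ with $\bm R_h\in K_{j+1}\setminus K_j$, and let $\bm Z$ be the restriction of $\bm R_h$ to $V_j$. It commutes with the action of $P$ on $V_j$. The sum $\bm I+\bm Z+\dots+\bm Z^{p-1}$ is the restriction of $p\bm E_{K_{j+1}}$, which is zero. Hence $h$ has a unique fixed point $\bm x_j\in V_j$.

Take this point as the origin, and put $\bm u=g*\bm x_j-\bm x_j$. The linear part of $ghg^{-1}h^{-1}$ lies in $K_j\cap[P,P]$. By Lemma~\ref{lem:sylow}, its order divides $p^{b-1}$. Step 1 and \eqref{eq:commutator} now give $(\bm I-\bm Z)\bm u\in p^{1-b}L_j$, and then $p\,\bm u\in p^{1-b}L_j$. This proves \eqref{eq:origin}.

\medskip\noindent\emph{Step 3: recombination.}
Put $\bm x=\sum_j\bm x_j$. By \eqref{eq:glue} and \eqref{eq:origin},
\[
g\bm x-\bm x=\sum_j(g*\bm x_j-\bm x_j)\in p^{-a-b}\Z^n .
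\]
By Proposition~\ref{prop:order}, $N(\G)$ divides $p^{a+b}$.
\end{proof}

\subsection{Case II: a prime with $p(p-1)>n$}

\begin{proof}[Proof of Theorem~\ref{thm:local}(2)]
The group $P$ is elementary abelian. Write
\[
\Q^n=(\Q^n)^P\oplus W,\qquad W=W_1\oplus\dots\oplus W_r,
\]
with nontrivial irreducible modules $W_i$. Each $W_i$ has dimension $p-1$, and $P$ acts on it through a quotient of order $p$. In particular, $r<p$.

Call $g\in\G$ \emph{generic} if $\bm R_g$ acts nontrivially on every $W_i$. For such $g$ we have $\bm I+\bm R_g+\dots+\bm R_g^{p-1}=\bm0$ on $W$. Fewer than $p$ subgroups of index $p$ cannot cover $P$, so a generic element $h$ exists. For any $g$, each $W_i$ rules out exactly one of the elements $g,gh,\dots,gh^{p-1}$. One of these is therefore generic, and so the generic elements generate $\G$.

Write $\bm t_g=\bm t'_g+\bm t''_g$ with $\bm t'_g\in(\Q^n)^P$ and $\bm t''_g\in W$. Move the origin so that $\bm t''_h=\bm0$. The commutator $ghg^{-1}h^{-1}$ is the pure translation by $(\bm I_n-\bm R_h)\bm t''_g$, so this vector is integral. By \eqref{eq:commutator}, $p\,\bm t''_g\in\Z^n$ for all $g$.

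For generic $g$, the element $g^p$ is the pure translation by $p\,\bm t'_g$, so $p\,\bm t'_g\in\Z^n$. The map $g\mapsto\bm t'_g$ is a homomorphism, so this holds for all $g$. Thus all $p\,\bm t_g$ are integral, and $N(\G)$ divides $p$.

If $n<p$, then $n=p-1$, $W=\Q^n$ and $|P|=p$. The group $\G$ is then generated by $\Z^n$ and $h$, where $\bm t_h=\bm0$. Hence $N(\G)=1$.
\end{proof}

\subsection{The universal grid size}

\begin{corollary}\label{cor:univ}
The number $\mathsf L(n)$ divides $N_{\mathrm{univ}}(n)$, and every prime factor $p$ of the quotient satisfies $p(p-1)\le n$. Moreover,
\[
N_{\mathrm{univ}}(n)=\mathsf L(n)\,e^{O(\sqrt n)}=e^{(1+o(1))n}.
\]
\end{corollary}

\begin{proof}
The divisibility follows from Proposition~\ref{prop:lower}, and the statement about prime factors from Theorem~\ref{thm:local}(2). There are $O(\sqrt n/\log n)$ primes with $p(p-1)\le n$. By Theorem~\ref{thm:local}(1), each contributes at most $p^b\le2n$ to the quotient.
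\end{proof}

\section{Large prime factors and the worst-case grid size}\label{sec:global}

The bounds for individual primes still allow $N(\G)$ to be exponentially large. The order of $P$ does not exclude this either, since it may be divisible by every prime up to $n+1$. We now show that few of these primes can affect one grid.

\begin{theorem}\label{thm:main}
There is a sequence $\varepsilon_n\to0$ with the following property. For every $n$-dimensional crystallographic group $\G$ in a primitive basis, there are an element $\bm R\in P$ and a positive integer $k\le\exp(\varepsilon_n\sqrt{n\log n})$ such that $N(\G)$ and $S(\G)$ both divide $k\cdot\operatorname{ord}(\bm R)$. Furthermore,
\[
\log N_{\max}(n)\sim\log S_{\max}(n)\sim\sqrt{n\log n}.
\]
\end{theorem}

In this section we assume $n\ge25$, and we put $x=\sqrt{n\log n}$. A prime is \emph{large} if it exceeds $3\sqrt n$. The \emph{weight} of a set $\pi$ of primes is $w(\pi)=\sum_{p\in\pi}\log p$. All estimates are uniform in the finite group $P\le\GL(n,\Z)$.

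\begin{definition}
For a prime $q$, the \emph{leading prime} of the simple group $\Cyc_q$ or $\PSL(2,q)$ is $q$. For $m\ge5$, the leading prime of $\Alt_m$ is the largest prime factor of $m$. Other simple groups have no leading prime. We use three sets of primes.
\begin{itemize}
\item $\Pi$ consists of the large primes that are leading primes of composition factors of $P$.
\item $\mathcal D$ consists of the large primes that divide $q^2-1$ for some $q\in\Pi$.
\item $\mathcal E_n$ consists of the primes that divide the order of some finite simple group which has no leading prime and has a nontrivial complex representation of degree at most $n$.
\end{itemize}
\end{definition}

\subsection{Primes that occur in cohomology}

We use two published facts. The outer automorphism group of a finite simple group is solvable; this is Schreier's conjecture, a consequence of the classification. Also, for $m\ge9$, every irreducible character of $\Sym_m$ has degree at least $m(m-3)/2$, apart from the trivial character, the standard character of degree $m-1$, and their products with the sign \cite{Rasala}. Hence every irreducible character of $\Alt_m$ other than the trivial and standard ones has degree at least $m(m-3)/4$.

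\begin{lemma}\label{lem:essential}
If a large prime $p$ divides $|H^i(P,\Z^n)|$, where $i=1$ or $2$, then $p\in\Pi\cup\mathcal D\cup\mathcal E_n$.
\end{lemma}

\begin{proof}
If $\Cyc_p$ is a composition factor of $P$, then $p\in\Pi$. Assume that it is not.

\medskip\noindent\emph{Step 1: reduction to a product of simple groups.}
Let $Q$ be the largest normal subgroup of $P$ of order prime to $p$. Put $\overline P=P/Q$ and $M=(\Z_p^n)^Q$. Then
\[
H^i(\overline P,M)\cong H^i(P,\Z_p^n)\ne0.
\]
Every minimal normal subgroup of $\overline P$ has order divisible by $p$ and is therefore nonabelian. The product of these subgroups is a group $B=S_1\times\dots\times S_r$, where the $S_j$ are nonabelian simple groups of order divisible by $p$. Since $p^r$ divides $|P|$, Lemma~\ref{lem:sylow} gives $r\le n/(p-1)<p$.

The centralizer of $B$ in $\overline P$ is trivial, so $\overline P/B$ embeds in $\operatorname{Out}(B)$. It thus has a solvable normal subgroup whose quotient embeds in $\Sym_r$. Both have order prime to $p$, because $\Cyc_p$ is not a composition factor and $r<p$. Hence restriction to $B$ is injective, and $H^i(B,M)\ne0$.

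\medskip\noindent\emph{Step 2: reduction to an irreducible representation.}
Intersect $M$ with a composition series of the $\Q_pB$-module $M\otimes\Q_p$. By the long exact sequences, one of the successive quotients is a $\Z_p$-free module $M'$ with $H^i(B,M')\ne0$ and with $M'\otimes\Q_p$ irreducible.

The kernel $B_0$ of the action of $B$ on $M'$ is a product of some of the $S_j$, so it is perfect. Therefore
\[
H^1(B_0,M')=\operatorname{Hom}(B_0,M')=0,\qquad
H^2(B_0,M')\cong\operatorname{Hom}(B_0,M'\otimes\Q_p/\Z_p)=0.
\]
Inflation gives $H^i(B/B_0,M')\cong H^i(B,M')\ne0$, so $B/B_0$ is nontrivial. The absolutely irreducible constituents of $M'\otimes\Q_p$ are Galois conjugate, so each is faithful for $B/B_0$. Such a constituent has degree at most $n$. It is a tensor product of nontrivial irreducible representations of all the simple factors of $B/B_0$.

\medskip\noindent\emph{Step 3: the possible simple factors.}
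If one of these factors has no leading prime, then $p\in\mathcal E_n$. If one is $\PSL(2,q)$ with $q$ prime, then $p$ divides $q(q^2-1)$. As $p$ and $q$ are odd, this forces $q\ge p$. Hence $q\in\Pi$ and $p\in\Pi\cup\mathcal D$.

Otherwise, every factor is an alternating group $\Alt_m$ with $m\ge p>3\sqrt n$. We have $(p-1)^2>n$ and $m(m-3)/4>n$. There is consequently a single factor $\Alt_m$, with $m\le n+1$, and the constituent is its standard representation. This representation is defined over $\Q$, so $M'\otimes\Q_p$ is the standard module.

Suppose that $p\nmid m$. The permutation module splits as $\Z_p^m=\Z_p\oplus A$, where $A$ consists of the vectors with coordinate sum zero. The deleted permutation module $A/pA$ is irreducible, so every invariant lattice in $A\otimes\Q_p$ is a scalar multiple of $A$. Thus $M'\cong A$. By Shapiro's lemma, $H^i(\Alt_m,A)$ is a direct summand of $H^i(\Alt_{m-1},\Z_p)$. The latter group vanishes because $\Alt_{m-1}$ is perfect, and this is a contradiction.

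Hence $p\mid m$. Since $m\le n+1<p^2$, the prime $p$ is the leading prime of $\Alt_m$, and $p\in\Pi$.
\end{proof}

\subsection{Leading primes and the order of one element}

\begin{lemma}\label{lem:solvable}
Every finite group $G$ has a solvable subgroup whose order is divisible by the leading prime of each composition factor of $G$ that has one.
\end{lemma}

\begin{proof}
We use induction on $|G|$. Let $K$ be a minimal normal subgroup. It is a direct power of a simple group. Let $U$ be a Sylow subgroup of $K$ for the leading prime of that group, or put $U=1$ if there is none. Let $H_1/K$ be a subgroup of $G/K$ given by induction.

By the Frattini argument, the normalizer of $U$ in $H_1$ maps onto $H_1/K$. Choose a subgroup $H_2$ of this normalizer that is minimal subject to mapping onto $H_1/K$. Then $H_2\cap K$ lies in the Frattini subgroup of $H_2$, which is nilpotent. Hence $H_2$ is solvable, and $H_2U$ is the required subgroup.
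\end{proof}

\begin{lemma}\label{lem:element}
Let $\Pi_0=\Pi\setminus\mathcal D$. Then $P$ has an element of order $\prod_{p\in\Pi_0}p$, and
\[
\sum_{p\in\Pi_0}p\le n+\sqrt n.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:solvable} and Hall's theorem, $P$ has a solvable subgroup $H$ whose order has exactly the prime factors in $\Pi_0$. Its Sylow subgroups are elementary abelian by Lemma~\ref{lem:sylow}. Its Fitting subgroup $F$ is therefore abelian. Let $F_q$ denote the Sylow $q$-subgroup of $F$.

Let $h\in H$ have prime order $p$. We claim that $h$ centralizes $F_q$ for every $q\in\Pi_0$. Consider the kernels of the nontrivial irreducible constituents of $\Q^n$ as an $F_q$-module. They have index $q$ in $F_q$ and trivial intersection. There are at most $n/(q-1)<p$ of them, and $h$ permutes them, so $h$ normalizes each one. Since $p\notin\mathcal D$, we have $p\nmid q-1$. Thus $h$ acts trivially on each of the quotients $\Cyc_q$, which proves the claim.

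The Fitting subgroup of a finite solvable group contains its centralizer, so $h\in F$. Hence the abelian group $F$ has an element $\bm R$ of order $\prod_{p\in\Pi_0}p$. The characteristic polynomial of $\bm R$ is a product of cyclotomic polynomials of odd indices $d$, and each $p\in\Pi_0$ divides one of these indices. For odd $d$ we have $\varphi(d)\ge\sum_{p\mid d}(p-1)$. Therefore $\sum_{p\in\Pi_0}(p-1)\le n$. As the primes are large, this also gives $|\Pi_0|\le\sqrt n$.
\end{proof}

\subsection{The remaining primes have small weight}

\begin{lemma}\label{lem:dependent}
We have $w(\mathcal D)=o(x)$ as $n\to\infty$.
\end{lemma}

\begin{proof}
Let $q\in\Pi$, so that $15<q\le n+1$. Each of $q-1$ and $q+1$ has at most one large prime factor. Both numbers are even, and one of them is divisible by $4$. The large primes dividing $q^2-1$ therefore have sum at most $\frac34(q+1)\le\frac45q$. Since $\Pi\subseteq\Pi_0\cup\mathcal D$, Lemma~\ref{lem:element} gives
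\[
\sum_{q\in\Pi}q\le2n+\frac45\sum_{q\in\Pi}q,
\qquad\text{and hence}\qquad
\sum_{q\in\Pi}q\le10n.
\]
Fix $C\ge2$, and divide the primes $p\in\mathcal D$ into three classes.
\begin{enumerate}
\item The primes $p\le x/C$ have weight $O(x/C)$, by Chebyshev's estimate.
\item Consider the primes that divide $q^2-1$ for some $q\in\Pi$ with $q>Cx$. There are at most $10n/(Cx)$ such $q$, and each contributes weight at most $2\log(n+1)$. The total is $O(x/C)$.
\item Every other $p$ satisfies $x/C<p\le Cx$, and $kp+1$ or $kp-1$ is prime for some positive integer $k\le2C^2$. For fixed $k$ and a fixed sign, Brun's sieve shows that $O_k(t/\log^2t)$ primes $p\le t$ make $kp\pm1$ prime \cite[Chapters 2--3]{HR}. This class has weight $O_C(x/\log x)$.
\end{enumerate}
Thus $w(\mathcal D)\le O(x/C)+O_C(x/\log x)$, with an absolute constant in the first term. Since $C$ is arbitrary, the lemma follows.
\end{proof}

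\begin{lemma}\label{lem:exceptional}
We have $w(\mathcal E_n)=O(\sqrt n)$.
\end{lemma}

\begin{proof}
We sum $\log|S|$ over the simple groups $S$ in the definition of $\mathcal E_n$. By the classification, all but finitely many of them are of Lie type.

Let $S$ have field parameter $q$, and let $r$ be the rank of the ambient algebraic group. Each pair $(q,r)$ gives boundedly many groups, and $\log|S|=O(r^2\log q)$. By the bounds of Landazuri and Seitz \cite{LS}, there is an absolute constant $c>0$ such that every nontrivial complex representation of $S$ has degree at least $cq^r$. The exceptions are the Suzuki groups, where the bound is $cq^{3/2}$. For them $q$ is a power of $2$, so they contribute $O(\log^2n)$.

By Chebyshev's estimate, the sum of $\log q$ over the prime powers $q\le t$ is $O(t)$. Over the prime powers that are not prime, it is $O(\sqrt t)$. For $r=1$, the group is $\PSL(2,q)$ with $q\le n/c$ not prime, so these groups contribute $O(\sqrt n)$. The remaining groups contribute
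\[
\sum_{2\le r\le\log_2(n/c)}O\bigl(r^2(n/c)^{1/r}\bigr)=O(\sqrt n).\qedhere
\]
\end{proof}

\subsection{Proof of the asymptotic formula}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $m=\lcm(N(\G),S(\G))$. By Theorem~\ref{thm:local} and Corollary~\ref{cor:shift}, every prime power dividing $m$ is at most $2n^2$, and no large prime divides $m$ twice. There are $O(\sqrt n/\log n)$ primes that are not large, so together they contribute $O(\sqrt n)$ to $\log m$. By Lemma~\ref{lem:essential}, the large prime factors of $m$ lie in $\Pi_0\cup\mathcal D\cup\mathcal E_n$.

Let $\bm R$ be the element from Lemma~\ref{lem:element}, and put $k=m/\gcd(m,\operatorname{ord}\bm R)$. Then $m$ divides $k\cdot\operatorname{ord}(\bm R)$. Lemmas~\ref{lem:dependent} and \ref{lem:exceptional} give
\[
\log k\le O(\sqrt n)+w(\mathcal D)+w(\mathcal E_n)=o(x).
\]
This proves the first assertion.

By Lemma~\ref{lem:element}, disjoint cycles of lengths $p\in\Pi_0$ fit on $\lfloor n+\sqrt n\rfloor$ points. Hence $\operatorname{ord}(\bm R)\le\ell(\lfloor n+\sqrt n\rfloor)$, and \eqref{eq:landau} yields $\log m\le(1+o(1))x$. Proposition~\ref{prop:lower} and \eqref{eq:landau} give the matching lower bounds.
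\end{proof}

\section{Examples and an application}\label{sec:examples}

\paragraph{A group that needs more than any single screw motion.}
The space group $P4_132$ (No.~213) has point group $\Sym_4$. Its translation parts lie in $\frac14\Z^3$, and it contains a fourfold screw motion that adds $\frac14$ to the third coordinate \cite{ITA}. Identify the quotient $\Sym_3$ of $\Sym_4$ with the group of maps $y\mapsto\pm y+j/3$ of $\R/\Z$. Let $\G$ consist of the pairs $(g,u)$ acting on $\R^3\times\R$, where $g\in P4_132$ and $u$ is an affine map of $\R$ that lifts the image of $\bm R_g$ in $\Sym_3$.

The pure translations of $\G$ are $\Z^4$, and all translation parts lie in $\frac1{12}\Z^4$. In \eqref{eq:criterion}, the screw motion forces $4\mid N$. A threefold rotation adds $\pm\frac13$ to the fourth coordinate, modulo integers, and forces $3\mid N$. Thus $N(\G)=12$. The elements of its point group have order at most $4$, and Proposition~\ref{prop:lower} gives sizes of at most $6$ in dimension four. The factor $k$ in Theorem~\ref{thm:main} therefore cannot be omitted.

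\paragraph{Groups that attain the classical bound.}
Let a finite group $P$ have generators $g_1,\dots,g_d$, with $d\ge2$. Let $M$ be the kernel of the map $(\Z P)^d\to\Z P$ that sends the $i$-th basis vector to $g_i-1$. This is the classical relation module. It is faithful, it has rank $(d-1)|P|+1$, and dimension shifting gives $H^2(P,M)\cong\Z/|P|\Z$. A generator of this group defines a crystallographic group with $N(\G)=|P|$. Any improvement on $|P|$ must therefore use more than the abstract point group.

\paragraph{Small dimensions.}
The table compares the bounds on $N_{\mathrm{univ}}(n)$. In each row, $N_{\mathrm{univ}}(n)$ is a multiple of the first entry and a divisor of the other two.

\begin{center}
\begin{tabular}{rlll}
\toprule
$n$ & Proposition~\ref{prop:lower} & Theorem~\ref{thm:local} & Minkowski's number\\
\midrule
$4$ & $2^2\cdot3$ & $2^5\cdot3$ & $2^7\cdot3^2\cdot5$\\
$8$ & $2^3\cdot3^2\cdot5\cdot7$ & $2^7\cdot3^3\cdot5\cdot7$ & $2^{15}\cdot3^5\cdot5^2\cdot7$\\
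$12$ & $2^4\cdot3^2\cdot5\cdot7\cdot11$ & $2^7\cdot3^4\cdot5\cdot7\cdot11$ & $2^{22}\cdot3^8\cdot5^3\cdot7^2\cdot11\cdot13$\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Expanding maps of flat manifolds.}
Epstein and Shub \cite{ES} showed that every closed flat manifold has an expanding self-covering. Their construction uses a homothety whose ratio is congruent to $1$ modulo $|P|$. Theorem~\ref{thm:main} determines how large an integer ratio is needed.

\begin{corollary}
Every closed flat $n$-manifold has a self-covering induced by a homothety of integer ratio $k$, where $2\le k\le\exp((1+o(1))\sqrt{n\log n})$. The constant $1$ in the exponent is best possible.
\end{corollary}

\begin{proof}
Write the manifold as $\R^n/\G$. The map $\alpha(\bm x)=k\bm x-\bm s$ descends to it exactly when $\alpha\G\alpha^{-1}\subseteq\G$. We have $\alpha g\alpha^{-1}=(\bm R_g,\,k\bm t_g+(\bm R_g-\bm I_n)\bm s)$, so this is condition \eqref{eq:criterion} with $N=k-1$. The least possible $k\ge2$ is therefore $N(\G)+1$. The upper bound follows from Theorem~\ref{thm:main}. The lower bound follows from the torsion-free groups in Proposition~\ref{prop:lower}.
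\end{proof}

\section{Conclusion and outlook}\label{sec:conclusion}

The divisibility conditions that symmetry imposes on an SFFT grid are much weaker than the order of the point group suggests. In a primitive basis, the worst group of dimension $n$ needs $\exp((1+o(1))\sqrt{n\log n})$ samples per axis, and one size $e^{(1+o(1))n}$ serves all groups. Both estimates are sharp on the logarithmic scale, where the classical bound gives $n\log n$ for each.

We have not determined $N_{\mathrm{univ}}(n)$ exactly. Its $p$-part is settled when $p(p-1)>n$. For smaller primes it lies between the largest $p^k$ with $\varphi(p^k)<n$ and the bound $p^{a+b}$ of Theorem~\ref{thm:local}, and we know no example that exceeds the lower value. A second question is to estimate the least total number of samples $\det\bm A$ when unequal sizes and a change of primitive basis are allowed.

\begin{thebibliography}{99}\small

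\bibitem{ADPP} A.~Adem, K.~Dekimpe, N.~Petrosyan and B.~Putrycz, On generators of crystallographic groups and actions on flat orbifolds, \emph{J. Group Theory} 15 (2012), 553--561.

\bibitem{ITA} M.~I. Aroyo (ed.), \emph{International Tables for Crystallography, Volume A: Space-Group Symmetry}, 6th ed., Wiley, 2016.

\bibitem{Bricogne} G.~Bricogne, Fourier transforms in crystallography: theory, algorithms and applications, in \emph{International Tables for Crystallography, Volume B}, Kluwer, 2001, Chapter 1.3.

\bibitem{Brown} K.~S. Brown, \emph{Cohomology of Groups}, Springer, 1982.

\bibitem{Charlap} L.~S. Charlap, \emph{Bieberbach Groups and Flat Manifolds}, Springer, 1986.

\bibitem{ES} D.~Epstein and M.~Shub, Expanding endomorphisms of flat manifolds, \emph{Topology} 7 (1968), 139--141.

\bibitem{HR} H.~Halberstam and H.-E. Richert, \emph{Sieve Methods}, Academic Press, 1974.

\bibitem{HS} G.~Hiss and A.~Szczepa\'nski, On torsion free crystallographic groups, \emph{J. Pure Appl. Algebra} 74 (1991), 39--56.

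\bibitem{HJT} W.~Hou, K.~Jiang and J.~Tang, Mathematical foundation of symmetric fast Fourier transform, arXiv:2610.11972, 2026.

\bibitem{Isaacs} I.~M. Isaacs, \emph{Finite Group Theory}, American Mathematical Society, 2008.

\bibitem{KRO} A.~Kudlicki, M.~Rowicka and Z.~Otwinowski, The crystallographic fast Fourier transform. Recursive symmetry reduction, \emph{Acta Cryst. A} 63 (2007), 465--480.

\bibitem{Landau} E.~Landau, \"Uber die Maximalordnung der Permutationen gegebenen Grades, \emph{Arch. Math. Phys.} (3) 5 (1903), 92--103.

\bibitem{LS} V.~Landazuri and G.~M. Seitz, On the minimal degrees of projective representations of the finite Chevalley groups, \emph{J. Algebra} 32 (1974), 418--443.

\bibitem{Lebedeva} N.~Lebedeva, Alexandrov spaces with maximal number of extremal points, \emph{Geom. Topol.} 19 (2015), 1493--1521.

\bibitem{Rasala} R.~Rasala, On the minimal degrees of characters of $S_n$, \emph{J. Algebra} 45 (1977), 132--181.

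\bibitem{Serre} J.-P. Serre, Bounds for the orders of the finite subgroups of $G(k)$, in \emph{Group Representation Theory}, EPFL Press, 2007, 405--450.

\bibitem{TenEyck} L.~F. Ten Eyck, Crystallographic fast Fourier transforms, \emph{Acta Cryst. A} 29 (1973), 183--191.

\bibitem{Zassenhaus} H.~Zassenhaus, \"Uber einen Algorithmus zur Bestimmung der Raumgruppen, \emph{Comment. Math. Helv.} 21 (1948), 117--141.

\end{thebibliography}

\end{document}
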